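# Facets of the Hop Constrained Chain Polytope with Coefficients −1/0/1: Asymptotic Count and Hardness of Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stephan classified the −1/0/1-facets of the $k$-hop constrained chain polytope in a normal form and found two patterns. We study all facets that have an inequality with coefficients −1/0/1 and arbitrary right hand side. When $k$ is part of the input, recognizing them is at least as hard, under logspace reductions, as testing an integer matrix for nonsingularity. For fixed $k\ge5$ and $n\to\infty$ inner nodes, their number is $(2+o(1))(\mathrm{Fib}_{2k}-3\cdot2^{k-2})^n$. The number of patterns is doubly exponential in $k$. The hardness result and exponential lower bounds on the number of facets also hold for the path and walk polytopes.

## 1. Three polytopes

Given

- the digraph $D=(N,A)$ with $N=\{s,t\}\cup V$, $V=\{1,\dots,n\}$, and arcs $(s,i)$, $(i,t)$, $(i,j)$ for all distinct $i,j\in V$;
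- a hop bound $k$ with $5\le k\le n$. We write $m:=k-1$.

An $(s,t)$-*chain* may repeat nodes and arcs, a *walk* repeats no arc, and a *path* repeats no node. The convex hulls of the arc multiplicity vectors of those with at most $k$ arcs are
$$P_{\rm path}\subseteq P_{\rm walk}\subseteq P_{\rm chain}.$$
A *−1/0/1-facet* is a facet induced by some inequality $\sigma^Tx\ge\tau$ with $\sigma\in\{-1,0,1\}^A$. A facet is *nontrivial* if it lies in no hyperplane $x_a=0$.

## 2. Known facts

Complete descriptions with coefficients −1/0/1 are known for paths with three hops (Dahl and Gouveia (2004)) and walks with four hops (Dahl, Foldnes, and Gouveia (2004)). Further classes of facets of cardinality constrained path polytopes appear in Stephan (2009) and Kaibel and Stephan (2010).

Stephan (2010) associates a face $F(\pi)$ of $P_{\rm chain}$ with each table $\pi$ of Moore-Bellman-Ford potentials (see Section 4). The *minimal representative* of $\pi$ is obtained by deleting repeated rows and sorting the others.

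**Theorem 1 (Stephan (2010)).** *Let $\pi$ be a 0/1-table with $\pi_t=0$ and last column zero. Then $F(\pi)$ is a facet of $P_{\rm chain}$ if and only if its minimal representative consists of the rows $1^a0^{m-a}$, $1\le a<m$, with or without the zero row.*

By Lemma 7 below, this covers the nontrivial −1/0/1-facets in the normal form $\tau=0$, $\sigma_{it}=0$ for all $i$. There are at most $(k-1)^n$ of them. Stephan (2010) and the abstract of Grötschel and Stephan (2014) speak of all facet defining −1/0/1-inequalities. However, adding flow equations to reach the normal form can enlarge the coefficients. Our results leave Theorem 1 intact and show that it does not extend to all −1/0/1-facets in the sense of Section 1.

## 3. Contribution

Coefficients −1/0/1 suffice to encode every homogeneous integer linear system.

**Theorem 2.** *From an integer matrix whose real kernel has dimension $d$, one can compute in logarithmic space numbers $k\le n$ and a vector $\sigma\in\{-1,0,1\}^A$ with the following property. The inequality $\sigma^Tx\ge2-k$ is valid for each of the three polytopes and induces in each a face of codimension exactly $d+1$.*

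For a square matrix, the inequality thus defines a facet if and only if the matrix is nonsingular. Singularity is complete for $\mathrm{C_=L}$ (see Allender, Beals, and Ogihara (1999)). Unless $\mathrm{NL}=\mathrm{C_=L}$, no criterion checkable in nondeterministic logarithmic space characterizes the facet defining inequalities among the valid −1/0/1-inequalities. This includes the usual connectivity and bipartiteness criteria.

We can nevertheless describe almost all −1/0/1-facets for fixed $k$. With $\mathrm{Fib}_1=\mathrm{Fib}_2=1$, put
$$\omega_k:=\mathrm{Fib}_{2k}-3\cdot2^{k-2}\qquad(\omega_5=31,\ \omega_6=96,\ \omega_7=281).$$

**Theorem 3.** *Fix $k\ge5$.*

*(i) The number of −1/0/1-facets of $P_{\rm chain}$ is $2\omega_k^n+O_k\big(n^3(\omega_k-1)^n\big)$.*

*(ii) Consider lists such that, for all $n$, every nontrivial −1/0/1-facet of $P_{\rm chain}$ equals $F(\pi)$ for some $\pi$ whose minimal representative is listed. A shortest such list has between $2^{\omega_k-4k}$ and $2^{\mathrm{Fib}_{2k}+k+2}$ entries.*

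**Theorem 4.** *Let $k\ge5$ and $n\ge16k$. Each of the three polytopes has at least $\omega_k^{\,n-16k}$ −1/0/1-facets. Each has at least $(2^{k-1}-2)^{n-16k}$ facets of the form $x(B)\le k-1$ with $B\subseteq A$.*

## 4. Tables and the DP-graph

We use Stephan's framework. The DP-graph has nodes $s$, $t$, and $[i,\ell]$ for $i\in V$ and $1\le\ell\le m$. Its arcs are $(s,[i,1])$, $([i,m],t)$, and $([i,\ell-1],[j,\ell])$. An arc of the last kind with $i=j$ is a *waiting arc*. Every other arc is a copy of an arc of $D$. The $(s,t)$-paths of the DP-graph project onto the chains with at most $k$ arcs.

A *table* is a vector $\pi$ on the DP-nodes with $\pi_s=0$ and nonincreasing rows $(\pi_{i1},\dots,\pi_{im})$. Put
$$\sigma^\pi_{si}:=\pi_{i1},\qquad \sigma^\pi_{it}:=\pi_t-\pi_{im},\qquad \sigma^\pi_{ij}:=\max_{2\le\ell\le m}(\pi_{j\ell}-\pi_{i,\ell-1}),$$
and let $T(i,j)$ be the set of indices $\ell$ attaining the maximum.

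Give waiting arcs length 0 and copies of $a$ length $\sigma^\pi_a$. The length of a DP-arc is at least the increase of $\pi$ along it. The arc is *tight* if equality holds. Hence $(\sigma^\pi)^Tx\ge\pi_t$ is valid, and its face $F(\pi)$ of $P_{\rm chain}$ is the convex hull of the projections of tight DP-paths. Changing $\pi_t$ or adding a constant to a row does not change $F(\pi)$.

Let $\mathcal L(\pi)$ be the space of real vectors $p$ on the DP-nodes such that $p_s=0$ and

- **(a)** $p_{i\ell}=p_{i,\ell-1}$ whenever $\pi_{i\ell}=\pi_{i,\ell-1}$;
- **(b)** for $i\ne j$, the difference $p_{j\ell}-p_{i,\ell-1}$ is the same for all $\ell\in T(i,j)$.

It contains $\pi$ and the $(n+1)$-dimensional space $\mathcal L_0$ of vectors with $p_s=0$ and constant rows. In terms of the *drops* $\delta(i,\ell):=p_{i\ell}-p_{i,\ell+1}$, condition (b) reads
$$\sum_{h=\ell}^{\ell'-1}\delta(j,h)=\sum_{h=\ell-1}^{\ell'-2}\delta(i,h)\qquad\text{for }\ell<\ell'\text{ in }T(i,j).\tag{1}$$

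**Definition 5.** A table is *ample* if $V$ has a partition into four classes with the following property. For each $[v,\ell]$ and each class not containing $v$, some tight DP-path through $[v,\ell]$ projects onto an $(s,t)$-path with exactly $k$ arcs whose inner nodes other than $v$ lie in that class.

**Lemma 6.** *Let $\pi$ be ample.*

*(i) For each of the three polytopes $P$, the face $F(\pi)\cap P$ has the same affine hull as $F(\pi)$. Its codimension in $P$ is $\dim\mathcal L(\pi)/\mathcal L_0$. It lies in no hyperplane $x_a=0$.*

*(ii) If $F(\pi)$ is a facet and $F(\pi')=F(\pi)$, then $\pi'\in\lambda\pi+\mathcal L_0$ for some $\lambda>0$.*

*Proof.* (i) For $p\in\mathcal L(\pi)$, let $c_a$ be the increase of $p$ along any tight copy of $a$, and let $c_0:=p_t$. Then $c^Tx=c_0$ on $F(\pi)$. The linear map $p\mapsto(c,c_0)$ is injective, because tight arcs lead from $s$ to every DP-node.

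Conversely, suppose $c^Tx=c_0$ on $F(\pi)\cap P_{\rm path}$. Split the three paths belonging to $[v,\ell]$ at $v$. Any of the prefixes followed by any of the suffixes is a path in $F(\pi)$. So the prefixes have a common $c$-length $p_{v\ell}$, and the suffixes have $c$-length $c_0-p_{v\ell}$. In particular, $c_{sv}=p_{v1}$ and $c_{vt}=c_0-p_{vm}$.

For a tight arc $([u,\ell-1],[v,\ell])$, choose two different classes containing neither $u$ nor $v$. Use the arc to join the prefix of $[u,\ell-1]$ in the first class to the suffix of $[v,\ell]$ in the second. The projection is a path in $F(\pi)$. Hence $p_{v\ell}-p_{u,\ell-1}$ equals $c_{uv}$ if $u\neq v$, and 0 if $u=v$. With $p_s:=0$ and $p_t:=c_0$, we obtain $p\in\mathcal L(\pi)$ with image $(c,c_0)$.

The three faces therefore satisfy the same equations and have dimension $|A|-\dim\mathcal L(\pi)$. Every arc of $D$ lies on one of the paths used above.

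Each class has at least $m-1$ nodes, so the zero table is ample too. Its face is the whole polytope, and $\mathcal L(0)=\mathcal L_0$. Thus $\dim P=|A|-\dim\mathcal L_0$.

(ii) The paths of Definition 5 lie in $F(\pi')$ and have unique lifts to the DP-graph. These lifts are therefore tight for $\pi'$. The construction above, applied to $(\sigma^{\pi'},\pi'_t)$, returns $p=\pi'$. So $\pi'\in\mathcal L(\pi)=\mathbb R\pi+\mathcal L_0$. Both tables have nonincreasing rows and neither lies in $\mathcal L_0$, whence $\lambda>0$. ∎

**Lemma 7.** *Let $\sigma^Tx\ge\tau$ induce a nontrivial facet of $P_{\rm chain}$. Let $\pi_{i\ell}$ be the least $\sigma$-length of an $(s,i)$-chain with at most $\ell$ arcs, and let $\pi_t:=\tau$. Then $\sigma=\sigma^\pi$.*

*Proof.* The Bellman inequalities give $\sigma\ge\sigma^\pi$. Each arc lies on a chain $C$ with $\sigma(C)=\tau\le\sigma^\pi(C)$, which forces equality on that arc. ∎

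## 5. Word inequalities

For $q\in\{1,2\}$, let $W_q$ be the set of words $b\in\{0,\dots,q\}^m$ with $b_{\ell+1}\le b_\ell+1$ for all $\ell$. Assign a word $b^i\in W_q$ to each $i\in V$, and put
$$\pi_{i\ell}:=b^i_\ell-\ell,\qquad\pi_t:=q-k.$$
This is a table. Its inequality is
$$\sum_i(b^i_1-1)x_{si}+\sum_{i\ne j}\Big(\max_{2\le\ell\le m}(b^j_\ell-b^i_{\ell-1})-1\Big)x_{ij}+\sum_i(q-1-b^i_m)x_{it}\ge q-k.\tag{2}$$

Call a set of words *compatible* if for all its members $\alpha,\beta$ there is $\ell\ge2$ with $\beta_\ell\ge\alpha_{\ell-1}$. For compatible words, all coefficients of (2) lie in $\{-1,\dots,q-1\}$. For $q=1$, the inequality then reads $x(B)\le k-1$.

*Example.* Let $k=5$, $q=2$, $b^1=2012$, and $b^2=0122$. The rows of $\pi$ are $(1,-2,-2,-2)$ and $(-1,-1,-1,-2)$, and (2) is
$$x_{s1}-x_{s2}+x_{12}-x_{21}-x_{1t}-x_{2t}+\dots\ge-3.$$
In normal form, the coefficient of $x_{s1}$ is 3.

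The set
$$R_q:=\{b\in W_q:\ b_\ell=q\text{ for some }\ell\ge2\}$$
is compatible, and $|R_1|=2^m-2$. Let $w_j$ count the ternary words of length $j$ without the factor 02. Then $w_0=1$, $w_1=3$, and $w_j=3w_{j-1}-w_{j-2}$. Hence $w_j=\mathrm{Fib}_{2j+2}$ and $|R_2|=w_m-3\cdot2^{m-1}=\omega_k$.

The *core* consists of the following words. There are fewer than $4k$ of them, and all lie in $R_q$ because $m\ge4$.

- $H_a$, for $1\le a<m$, has letter $q$ at positions $\ell<a$ and $\min\{q,\ell-a\}$ at positions $\ell\ge a$.
- $K_{a,e}$, for $2\le a<m$ and $0\le e\le q$, has letters $q-1,q,q-e$ at positions $a-1,a,a+1$ and zeros elsewhere.
- $L_m:=(0,\dots,0,q-1,q)$. For $2\le a<m$ we write $L_a:=K_{a,q}$.
- $E_u:=(q,\dots,q,u,\min\{q,u+1\})$, for $0\le u\le q$.

The words $H_a$ and $L_a$ supply entry and exit paths, similar to those in the reductions of Kociumaka and Polak (2022).

**Theorem 8.** *Suppose that all assigned words lie in $R_q$ and each core word is assigned at least four times. Then $\pi$ is ample, and (2) defines a facet of each of the three polytopes.*

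*Proof.* Letters rise by at most one per position. Comparing the differences in (2) therefore gives, for all $\alpha,\beta\in W_q$,
$$a+1\in T(H_a,\beta),\qquad a\in T(\alpha,L_a),\tag{3}$$
$$a,\,a+1\in T(\alpha,K_{a,e})\quad\text{if }\alpha_{a-1}-\alpha_a=e.\tag{4}$$
Here a word stands for any node carrying it. Put a copy of the core into each of four classes. By (3), the path
$$s,H_1,\dots,H_{\ell-1},v,L_{\ell+1},\dots,L_m,t$$
is tight, so $\pi$ is ample.

Let $p\in\mathcal L(\pi)$. We show that $p\in\mathbb R\pi+\mathcal L_0$. Call $b^i_\ell-b^i_{\ell+1}$ the *step* of $i$ at $\ell$. At a step $e$, the drop of $\pi$ is $e+1$. At a step $-1$, the drop of $p$ is zero by (a). Fix one node for each core word.

Suppose $i$ has step $e\ge0$ at $\ell\le m-2$. The node $K_{\ell+1,e}$ differs from $i$, since its step at $\ell$ is $-1$. By (1) and (4),
$$\delta(i,\ell)=\delta(K_{\ell+1,e},\ell+1)=\dots=\delta(K_{m-1,e},m-1)=:y_e.$$

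For $0\le u<q$, we have $m-2,m\in T(E_{u+1},E_u)$. Equation (1) gives $y_{q-u}+0=y_0+y_{q-u-1}$. Hence $y_e=(e+1)y_0$. After subtracting $y_0\pi$ from $p$, all drops at positions $\ell\le m-2$ vanish.

Finally, let $j$ carry a word $\beta$ whose last step is nonnegative. Since $\beta\in R_q$, we have $\beta_\ell=q$ for some $2\le\ell<m$. Choose $i\ne j$ with word $E_{\beta_m}$. Then $\ell,m\in T(i,j)$, and (1) gives $\delta(j,m-1)=0$. So all drops vanish, and Lemma 6 applies. ∎

*Proof of Theorem 4.* Fix words from $R_q$ on $16k$ nodes so that each core word occurs at least four times. Assign arbitrary words from $R_q$ to the other nodes. If two assignments give the same facet, Lemma 6 applies, and the fixed nodes force $\lambda=1$. Corresponding words then differ by constants. All have maximum $q$, so they are equal. ∎

These tables have drops of both sizes 1 and 2. By Lemma 6(ii), their facets do not arise from tables with drops 0 and 1, such as those of the lifted $r$-jump inequalities or Stephan's integral shifting vectors.

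## 6. Characterization of almost all −1/0/1-facets

Let $q=2$. The *type* of a word is its class modulo adding a constant. Every type occurring in $W_2$ has exactly one representative in $W_2$ that contains a zero. So there are $w_m-2^m=\omega_k+2^{m-1}$ types.

Let $R^*$ be the set of words in $W_2$ with a zero among their first $m-1$ letters. The involution $b\mapsto(2-b_m,\dots,2-b_1)$ exchanges $R_2$ and $R^*$. On (2), it acts by reversing all arcs and exchanging $s$ and $t$.

**Lemma 9.** *A compatible set $S\subseteq W_2$ lies in $R_2$, lies in $R^*$, or has at most $\omega_k-1$ types.*

*Proof.* Let $\beta^-$ and $\beta^+$ denote $\beta$ without its last and first letter, respectively. Define the upward closed set
$$Q:=\{v\in\{0,1\}^{m-1}:\ v\ge\beta^+\text{ for some }\beta\in S\}.$$
Every binary $\beta^+$ with $\beta\in S$ lies in $Q$. By compatibility, no $\alpha\in S$ has $\alpha^--\mathbf1\in Q$. Thus $S\subseteq R_2$ if $Q$ is empty, and $S\subseteq R^*$ if $Q$ is the whole cube.

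Otherwise $\mathbf0\notin Q$ and $\mathbf1\in Q$. Then $S$ misses the words $(v+\mathbf1,0)$ for $v\in Q$ and the words $(2,v')$ for binary $v'\notin Q$. Each contains 0 and 2, so it is the only word of its type. An equality $(v+\mathbf1,0)=(2,v')$ would force $v=10\cdots0\le1\cdots10=v'$, which is impossible. So $2^{m-1}$ types are missing.

Let $a$ be least with $1^a0^{m-1-a}\in Q$, and put $u:=1^a0^{m-a}$. Then $u^+\notin Q$ and $u^-\in Q$. Hence $S$ contains neither $u$ nor $u+\mathbf1$, and one more type is missing. ∎

*Proof of Theorem 3.* (i) At most $|A|$ facets are trivial. For a nontrivial −1/0/1-facet, take $\pi$ from Lemma 7 and put
$$\mu_\ell:=\min_i\pi_{i\ell},\qquad\varepsilon_\ell:=\mu_{\ell-1}-\mu_\ell\ \ (\ell\ge2),\qquad b^i_\ell:=\pi_{i\ell}-\mu_\ell.$$
Since $|\sigma_a|\le1$, we have $|\pi_{i1}|\le1$, $\varepsilon_\ell\in\{0,1\}$, and $\pi_{i\ell}\le\mu_{\ell-1}+1$. Hence $b^i_\ell\in\{0,1,2\}$. Monotonicity of the rows gives $b^i_\ell\le b^i_{\ell-1}+\varepsilon_\ell$, so $b^i\in W_2$. The facet is determined by $\varepsilon$ and the types of the $b^i$.

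Suppose some $\varepsilon_\ell=0$. Then no word rises from position $\ell-1$ to $\ell$. This excludes the types of the
$$w_{\ell-2}\,w_{m-\ell}\ge w_{m-2}\ge2^{m-1}$$
words with 01 in these positions. It also excludes the type of the word with 12 there and zeros elsewhere. At most $\omega_k-1$ types remain.

Suppose all $\varepsilon_\ell=1$. Then the facet is induced by (2). The words are compatible: for different nodes this follows from $\sigma_{ij}\ge-1$, and for $\alpha=\beta$ it holds because no word of length $m\ge4$ decreases strictly. So Lemma 9 applies.

Altogether, there are at most $2\omega_k^n+O_k((\omega_k-1)^n)$ facets.

Conversely, all but $O_k(n^3(\omega_k-1)^n)$ assignments $V\to R_2$ use every word at least four times. These give facets by Theorem 8. By symmetry, the same holds for $R^*$. All these tables have largest drop 3, so $\lambda=1$ whenever Lemma 6(ii) applies to two of them. The facets are therefore distinct within each family. The two families are disjoint, because the type of $20\cdots0$ occurs in $R^*$ but not in $R_2$.

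(ii) The minimal representative of the table above is determined by $\mu_1$, $\varepsilon$, $\pi_t-\mu_m\in\{-1,0,1\}$, and a subset of $W_2$. This gives at most $9\cdot2^{k-2}\cdot2^{\mathrm{Fib}_{2k}}$ possibilities.

For the lower bound, each set between the core and $R_2$ is the word set of a facet from Theorem 8. By Lemma 6(ii), and again because the largest drop is 3, different sets require different minimal representatives. ∎

## 7. Periodic words

We now use a cyclic analogue of Stephan's shifting vectors. From here on, $x$ and $y$ denote group elements.

Let $G$ be a finite cyclic group with generator $\gamma$ and $|G|\ge3$. Let $f:G\to\{0,1,2\}$ be nonconstant with
$$f(x)\le f(x+\gamma)+1\qquad\text{for all }x\in G.\tag{5}$$
Put $k:=|G|+2$ and $n:=8|G|$. For each $a\in G$, give eight nodes the *phase* $a$ and the word $b_\ell:=f(a-\ell\gamma)$. By (5), this word lies in $W_2$.

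For $d\in G$, let $M(d)$ be the set of maximizers of $x\mapsto f(x)-f(x+d)$. Define
$$\mathcal G:=\{g\in\mathbb R^G:\ g(x)-g(x+d)\text{ is constant on }M(d)\text{ for each }d\in G\}.$$

**Lemma 10.** *For these words and $q=2$, inequality (2) has coefficients −1/0/1. It induces a face of codimension $\dim\mathcal G-1$ in each of the three polytopes.*

*Proof.* If $i,j$ have phases $a,a'$, then
$$b^j_\ell-b^i_{\ell-1}=f(x)-f(x+d),\qquad x=a'-\ell\gamma,\quad d=a-a'+\gamma.$$
As $\ell$ runs from 2 to $m$, the element $x$ runs through $G$. These differences sum to zero, so the words are compatible. Moreover, $T(i,j)$ corresponds to $M(d)$.

If $a'=a+\gamma$, every $\ell$ lies in $T(i,j)$. Put two nodes of each phase into each class. A sequence of $m=|G|+1$ phases advancing by $\gamma$ uses no phase more than twice, so $\pi$ is ample.

Since $f$ is nonconstant, (5) shows that $M(\gamma)=\{x:f(x)=f(x+\gamma)+1\}$. This set corresponds to the tight waiting arcs. For $g\in\mathcal G$, let $\lambda$ be the value of $g(x)-g(x+\gamma)$ on it. Put $p_s=p_t=0$ and
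$$p_{i\ell}:=g(a-\ell\gamma)-\lambda\ell\qquad\text{for }i\text{ of phase }a.\tag{6}$$
Then $p\in\mathcal L(\pi)$. We have $p\in\mathcal L_0$ exactly when $g(x)-g(x+\gamma)=\lambda$ for all $x$, that is, when $g$ is constant.

Conversely, let $p\in\mathcal L(\pi)$. For phases $a$ and $a+\gamma$, equation (1) gives $\delta(i,\ell-1)=\delta(j,\ell)$. So $\delta(i,\ell)=h(a-\ell\gamma)$ for some $h\in\mathbb R^G$. Let $\lambda$ be the mean of $h$, and choose $g$ with $g(x)-g(x-\gamma)=h(x)-\lambda$. Then (6) holds modulo $\mathcal L_0$. Condition (b) gives $g\in\mathcal G$, and (a) shows that $\lambda$ is the value belonging to $g$.

Thus $\mathcal L(\pi)/\mathcal L_0$ is isomorphic to $\mathcal G$ modulo constants. Apply Lemma 6. ∎

For subsets $X\subseteq Y$ of an abelian group, let
$$Z(X,Y):=\{z\in\mathbb R^Y:\ z(x)+z(y)\text{ depends only on }x+y\ \ (x\in X,\ y\in Y)\}.$$
This is an asymmetric version of the space of Freiman homomorphisms (see Tao and Vu (2006)).

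**Lemma 11.** *Let $G_0$ be finite cyclic of order prime to 5. Let $X\subseteq Y\subsetneq G_0\setminus\{0\}$, where $X+Y=G_0$ and $X$ contains a generator $x_0$. On $G:=G_0\times\mathbb Z_5$, with $\gamma:=(x_0,1)$, put*
$$f:=\begin{cases}2&\text{on }\{0\}\times\{0,1\},\\ 1&\text{on }(X\times\{1\})\cup(Y\times\{2\}),\\ 0&\text{elsewhere.}\end{cases}$$
*Then (5) holds, and $\dim\mathcal G-1=\dim Z(X,Y)$.*

*Proof.* Condition (5) follows from $f(x_0,1)=f(x_0,2)=1$. Put $\theta:=(0,1)$ and normalize $g(0)=0$. We list the conditions defining $\mathcal G$. The shift $d=0$ imposes none.

*Case 1: $f(d)=0$ or $f(d+\theta)=0$.* The maximum is 2 and $M(d)\subseteq\{0,\theta\}$. A condition arises only if both values vanish, and it reads $g(d+\theta)-g(d)=g(\theta)$.

For $y\notin Y\cup\{0\}$, the function $f$ vanishes on $\{y\}\times\mathbb Z_5$. Summing over this set gives $g(\theta)=0$. For every $y\in G_0$, the zeros of $f$ in $\{y\}\times\mathbb Z_5$ are cyclically consecutive. So Case 1 says exactly that $g(\theta)=0$ and that $g$ has a constant value $u(y)$ on these zeros.

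*Case 2: $d\ne0$, $f(d)>0$, and $f(d+\theta)>0$.* This means $d=(x,1)$ with $x\in X$. The maximum is 1. It is attained at $0$, at $\theta$, at all points of $Y\times\{2\}$, and possibly at some points of $X\times\{1\}$.

Put $z(y):=g(y,2)$ for $y\in Y$. The points $0$ and $\theta$ give $g(x,1)=z(x)$. The points $(y,2)$ give
$$u(x+y)=z(x)+z(y)\qquad(x\in X,\ y\in Y).$$
The points of $X\times\{1\}$ only repeat these equations.

Since $X+Y=G_0$, the map $g\mapsto z$ is an isomorphism from $\{g\in\mathcal G:g(0)=0\}$ onto $Z(X,Y)$. ∎

## 8. Encoding linear systems

It remains to prescribe $Z(X,Y)$ while making $X+Y$ cover the whole group.

*Proof of Theorem 2.* **Step 1: the system.** We may assume that the kernel is given by $r$ equations of the form $\xi_i+\xi_{i'}=\xi_{i''}$ in $\nu$ unknowns, each of which occurs.

To reach this form, add an unknown $\zeta$ with $\zeta+\zeta=\zeta$, and add $\xi+\zeta=\xi$ for every unknown $\xi$. For each row, build its positive part $\xi^+$ and its negative part $\xi^-$ by doubling and adding, and impose $\xi^++\zeta=\xi^-$. All new unknowns are determined by the old ones, so the dimension remains $d$.

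**Step 2: labels.** Let $p_1$ be the least prime above $15r+2$. Define $\Lambda:\mathbb Z_{p_1}\to\mathbb Z^\nu$ as follows. If the $j$-th equation is $\xi_i+\xi_{i'}=\xi_{i''}$, label the positions
$$3(r+j),\qquad3(2r+j),\qquad3(3r+2j)$$
with the unit vectors $e_i,e_{i'},e_{i''}$. All these positions are distinct, and the third is the sum of the first two. At unlabelled positions, put $\Lambda:=0$.

Let $\Phi$ be the set of all vectors
$$\varphi(v,v'):=\Lambda(v)+\Lambda(v')-\Lambda(v+v'),\qquad v,v'\in\mathbb Z_{p_1}.$$
Let $\Phi_0\subseteq\Phi$ consist of $0$ and the coefficient vectors $e_i+e_{i'}-e_{i''}$ of the equations.

Define a linear map $J:\mathbb Z^\nu\to20\mathbb Z$ by
$$J(e_i):=20\sum_{j=0}^5 i^j(7\nu^5)^j.$$
It is injective on $\Phi$. Indeed, a nonzero difference $c$ of two members of $\Phi$ has $\|c\|_1\le6$. By the Vandermonde determinant, its moments $\sum_ic_ii^j$, $0\le j\le5$, do not all vanish. Each is smaller than $7\nu^5$ in absolute value, so $J(c)\ne0$.

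Let $p_2$ be the least prime above both $p_1$ and $2\max_{\varphi\in\Phi}|J(\varphi)|+20$. The points $J(\varphi)$ have mutual cyclic distance at least 20 in $\mathbb Z_{p_2}$. Put
$$B_\varphi:=J(\varphi)+\{0,2,3,5\},\qquad\Omega:=\mathbb Z_{p_2}\setminus\bigcup_{\varphi\in\Phi\setminus\Phi_0}B_\varphi.$$

**Step 3: the sets.** Let $C:=\mathbb Z_{p_1}\times\mathbb Z_2\times\mathbb Z_3$ and $G_0:=C\times\mathbb Z_{p_2}$. Then $G_0$ is cyclic of order prime to 5. For $a=(a_1,a_2,a_3)\in C$, read $a_2\in\{0,1\}$ and $a_3\in\{0,1,2\}$ as integers, and put
$$\rho(a):=J(\Lambda(a_1))+a_2+a_3\in\mathbb Z_{p_2}.$$
With $o_2:=(0,1,0)$ and $o_3:=(0,0,1)$, define
$$X:=\{(a,\rho(a)):a\in C\},$$
$$Y:=X\ \cup\ (\{0\}\times\mathbb Z_{p_2})\ \cup\ \{(o_i,h+1):\ i\in\{2,3\},\ h,h+i\in\Omega\}.$$
Every element of $G_0$ has a unique representation $(a,\rho(a))+(0,h)$. In particular, $X+Y=G_0$.

**Step 4: the equations of $Z(X,Y)$.** The space contains the constants, so we normalize $z(0)=0$. Write $w(a):=z(a,\rho(a))$ and $U(h):=z(0,h)$. A vector $z$ lies in $Z(X,Y)$ exactly when each sum $x+y$ receives the same value as its representation from Step 3. For $y\in X$, this means
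$$w(a)+w(a')-w(a+a')=U\big(\rho(a)+\rho(a')-\rho(a+a')\big)\qquad(a,a'\in C).\tag{7}$$
For fixed $a_1,a_1'$, the argument of $U$ ranges over $B_{\varphi(a_1,a_1')}$, according to the carries in the last two coordinates.

For $y=(o_i,h+1)$, the condition is
$$z(y)+w(a)-w(a+o_i)=\begin{cases}U(h)&\text{if }a_i<i-1,\\ U(h+i)&\text{if }a_i=i-1.\end{cases}$$
By (7), the difference $w(a)-w(a+o_i)$ equals $-w(o_i)$ in the first case and $U(i)-w(o_i)$ in the second. So the condition determines $z(y)=w(o_i)+U(h)$, which is an identity if $y\in X$. Beyond this, it says exactly that
$$U(h+i)=U(h)+U(i)\qquad(i\in\{2,3\},\ h,h+i\in\Omega).\tag{8}$$

**Step 5: solving (7) and (8).** Since $\{0,\dots,6\}\subseteq\Omega$, we have $3U(2)=2U(3)$. Write $U(2)=2\kappa$ and $U(3)=3\kappa$.

The preimage of $\Omega$ in $\mathbb Z$ is connected by steps $\pm2$ and $\pm3$. Indeed, at least 14 consecutive integers lie between neighbouring removed sets, and a removed set $c+\{0,2,3,5\}$ is crossed by $c-1,c+1,c+4,c+6$. Hence $U(h)=\kappa h$ on this preimage. Taking $h=p_2$ gives $\kappa=0$, so $U$ vanishes on $\Omega$.

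Now (7) gives $w(a+o_i)=w(a)+w(o_i)$. As $o_i$ has finite order, $w(o_i)=0$, and $w$ depends only on $a_1$. Moreover, $w(v)+w(v')=w(v+v')$ whenever all three positions are unlabelled.

Positions $0,1,2$ are unlabelled, and no two labelled positions are adjacent. Walking from $0$ to $p_1$ in steps 1 and 2 gives $w(v)=v\,w(1)$ at all unlabelled positions. Taking $v=p_1$ gives $w(1)=0$.

Put $\xi_i:=U(J(e_i))$. If $v$ has label $e_i$, then $\varphi(v,1)=e_i$, and (7) gives $w(v)=\xi_i$. Using (7) once more, we obtain
$$w(a)=\xi^T\Lambda(a_1),\qquad U=\xi^T\varphi\ \text{ on }B_\varphi\ \ (\varphi\in\Phi),\qquad U=0\ \text{ on }\Omega.\tag{9}$$
For $\varphi\in\Phi_0$ we have $B_\varphi\subseteq\Omega$, so $\xi$ solves the system.

Conversely, for each solution $\xi$, the formulas (9) are consistent and satisfy (7) and (8). Different solutions give different $w$, since every unknown occurs. Adding back the constants,
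$$\dim Z(X,Y)=d+1.$$

**Step 6: conclusion.** Only one element of $Y$ has first component $(1,1,1)$. So one of the generators $((1,1,1),1)$ and $((1,1,1),2)$ of $G_0$ lies outside $Y$. Call it $-x_0$.

Translate both $X$ and $Y$ by $x_0$. This preserves $\dim Z(X,Y)$ and the equality $X+Y=G_0$. Afterwards $x_0\in X$ and $Y\subsetneq G_0\setminus\{0\}$. Lemmas 10 and 11 give the required inequality, with
$$k=30p_1p_2+2,\qquad n=240p_1p_2.$$

Step 1 only copies digits and keeps counters. All integers used afterwards are polynomially bounded in the input size, and each coefficient of (2) is found by a bounded number of nested loops over such integers. Logarithmic space therefore suffices. ∎

## 9. Open questions

- Does Theorem 2 hold for inequalities $x(B)\le k-1$? The construction in Lemma 11 uses all three letters.
- What is the complexity of separating the −1/0/1-inequalities (2)?

## References

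- E. Allender, R. Beals, M. Ogihara (1999). The complexity of matrix rank and feasible systems of linear equations. *Computational Complexity* 8.
- G. Dahl, N. Foldnes, L. Gouveia (2004). A note on hop-constrained walk polytopes. *Operations Research Letters* 32.
- G. Dahl, L. Gouveia (2004). On the directed hop-constrained shortest path problem. *Operations Research Letters* 32, 15–22.
- M. Grötschel, R. Stephan (2014). Characterization of facets of the hop constrained chain polytope via dynamic programming. *Discrete Applied Mathematics* 162, 229–246.
- V. Kaibel, R. Stephan (2010). On cardinality constrained cycle and path polytopes. *Mathematical Programming* 123. arXiv:0710.3036.
- T. Kociumaka, A. Polak (2022). Bellman–Ford is optimal for shortest hop-bounded paths. arXiv:2211.07325.
- R. Stephan (2009). Facets of the $(s,t)$-$p$-path polytope. *Discrete Applied Mathematics* 157. arXiv:math/0606308.
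- R. Stephan (2010). Classification of facets of the hop constrained chain polytope using projection. Talk, Aussois Workshop.
- T. Tao, V. Vu (2006). *Additive Combinatorics*. Cambridge University Press.
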